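\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\CR}{\mathfrak{C}}
\newcommand{\Bias}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\Large\bfseries The exact risk of the MLE over $\ell_p$ balls:\\ When is it asymptotically minimax?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum likelihood estimator (MLE) of a Gaussian mean in the unit $\ell_p$ ball of $\mathbf R^d$ at noise level $\sigma$. Aolaritei, Jordan, Pathak and Ulichney found ranges of $(p,d,\sigma)$ in which the ratio of its worst-case risk to the minimax risk is bounded, and ranges in which it diverges. We complete their classification and sharpen it to exact constants. First, we determine the worst-case risk up to universal constants for all $p\in[1,2]$, $d$ and $\sigma$. Second, we find its exact asymptotics in the regime that calls for nonlinear estimation, allowing $p$ to vary with $d$. For $p\le1$ the ratio is $1+(\frac{2-2p}{2-p})^{2-p}+o(1)$. For $p=1+\beta/(2\log(d\sigma^p))$ it tends to $1$ if $0\le\beta\le1$, and to $\sqrt{e^{\beta-1}/\beta}$ if $\beta>1$. Third, for each fixed $p\in(0,\infty]$ we identify all noise levels at which the ratio tends to one. For $p<1$ there are none, and in low noise the MLE has larger worst-case risk than the raw observation.
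\end{abstract}

\section{Introduction}

Let $\B_p^d$ be the unit $\ell_p$ ball of $\mathbf R^d$, and consider the observation
\[
Y=\theta+\sigma\xi,\qquad \theta\in\B_p^d,\qquad \xi\sim\mathsf N(0,I_d).
\]
The maximum likelihood estimator (MLE) of $\theta$ is the point $\Pi(Y)$ of $\B_p^d$ nearest to $Y$. For $p<1$, any measurable choice of nearest point is allowed. Its worst-case risk, the minimax risk, and the \emph{competitive ratio} are
\[
\Risk=\sup_{\theta\in\B_p^d}\E\|\Pi(Y)-\theta\|_2^2,\qquad
\MM=\inf_{\widehat\theta}\sup_{\theta\in\B_p^d}\E\|\widehat\theta(Y)-\theta\|_2^2,\qquad
\CR=\frac{\Risk}{\MM}.
\]
Our goal is to find the value of $\CR$ in high dimensions.

\subsection{What is known at the level of rates}

\paragraph{The minimax risk:}
Put $L=\log(ed\sigma^p)$ and $\Sigma=[d^{-1/p},(1+\log d)^{-1/2}]$. For $p\in[1,2]$ it is known that
\begin{equation}\label{eq:minimax-rate}
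\MM\asymp(\sigma^2L)^{1-p/2}\quad\text{if }\sigma\in\Sigma,\qquad
\MM\asymp 1\wedge\sigma^2d\quad\text{otherwise},
\end{equation}
with universal constants; see \cite[Theorem 11.7]{Joh19} and \cite[Appendix C.1]{AJPU}. Linear estimators achieve only $1\wedge\sigma^2d$. Hence, as Donoho and Johnstone \cite{DJ94} showed, nonlinearity is needed when $p<2$ and $\sigma$ is well inside $\Sigma$.

\paragraph{The risk of the MLE:}
Aolaritei, Jordan, Pathak and Ulichney \cite{AJPU} proved that $\CR\asymp1$ if $p\le1+1/(1+\log d)$, if $p\ge2$, or if $\sigma\notin\Sigma$. In the remaining range, with $q=p/(p-1)$, they obtained
\begin{equation}\label{eq:old}
1\wedge\sigma d^{1/q}\;\lesssim\;\Risk\;\lesssim\;1\wedge\sigma\sqrt q\,d^{1/q}.
\end{equation}
They deduced that $\CR\to\infty$ for fixed $p\in(1,2)$ when $d\sigma^p\to\infty$ and $\sigma^2\log d\to0$. When $p$ varies with $d$, their divergence theorem requires $\sigma\sqrt q\,d^{1/q}\to\infty$, in which case the MLE is inconsistent.

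The two sides of \eqref{eq:old} can differ by a factor of order $\sqrt{\log d}$, so they do not locate the boundary of rate-optimality. Moreover, where the ratio is bounded, a comparison of rates does not say whether the MLE loses anything at all.

\subsection{Overview of our results}

Theorem~\ref{thm:rate} replaces \eqref{eq:old} by matching bounds. It shows that the transition near $p=1$ occurs on the scale $1/\log(d\sigma^p)$, which can be much larger than $1/\log d$. Theorems~\ref{thm:exact} and~\ref{thm:fixed} pass from rates to constants. The table summarizes the limits for $\sigma d^{1/p}\to\infty$; its first four rows also assume $\sigma^2\log d\to0$. Here $Z\sim\mathsf N(0,1)$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
norm index & limit of $\CR$\\
\hline
$0<p\le1$, fixed & $1+\big(\frac{2-2p}{2-p}\big)^{2-p}$\\
$2(p-1)\log(d\sigma^p)\to\beta\in[0,1]$ & $1$\\
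$2(p-1)\log(d\sigma^p)\to\beta\in(1,\infty)$ & $\sqrt{e^{\beta-1}/\beta}$\\
$1<p<2$, fixed & $\infty$, with exact growth given by Theorem~\ref{thm:exact}\\
$2\le p\le\infty$, fixed & $1+\E|Z|^{2q-2}/(\E|Z|^q)^{2/p}$\\
\hline
\end{tabular}
\end{center}
For fixed $p$, Theorem~\ref{thm:fixed} treats all noise levels and leads to the following conclusion.
\begin{center}
\emph{Unless one of the estimators $0$ and $Y$ is already asymptotically minimax,\\ the MLE can be asymptotically minimax only for $p=1$.}
\end{center}

\subsection{Organization and notation}

\paragraph{Organization:}
Section~\ref{sec:main} states the theorems and the three propositions behind them. Section~\ref{sec:discussion} gives examples and discusses related work. Section~\ref{sec:proofs} contains the proofs, and Appendix~\ref{sec:background} collects what we need about the minimax risk.

\paragraph{Notation:}
The relations $\lesssim,\gtrsim,\asymp$ hide universal constants. Limits are taken as $d\to\infty$, and $A\sim B$ means $A/B\to1$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. The vector $x^{\langle r\rangle}$ has entries $\sign(x_i)|x_i|^r$. \emph{Clipping} $x$ at level $t$ replaces $x_i$ by $\sign(x_i)(|x_i|\wedge t)$. Throughout,
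\[
s=\sigma^{-p}\qquad\text{and, when } s\le d,\qquad \tau=\sqrt{2\log\big(d/(s\vee1)\big)} .
\]
When $p=0$, we instead let $s\in\{1,\dots,d\}$ be given. Then $\B_0^d$ is the set of $s$-sparse vectors, $|x|^0=\mathbf 1\{x\ne0\}$, and $\|x\|_p^p$ counts nonzero entries.

\section{Main results}\label{sec:main}

\subsection{The worst-case risk of the maximum likelihood estimator}

We start with a nonasymptotic statement.

\begin{theorem}[The rate of the MLE]\label{thm:rate}
For all $p\in[1,2]$, $d\ge1$ and $\sigma>0$,
\[
\Risk\asymp\min\Big\{1,\ \sigma^2d,\ \sigma d^{1/q}\sqrt{q\wedge\log(e+d\sigma^p)}\Big\}.
\]
Consequently, for $\sigma\in\Sigma$,
\[
1+\log\CR\asymp1+\min\Big\{(p-1)L,\ (2-p)\log\frac1{\sigma^2L}\Big\}.
\]
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf-rate}. Since $\CR\asymp1$ for all other parameters by \cite{AJPU}, this decides rate-optimality for every sequence $(p,d,\sigma)$.

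For exact constants we let $p=p(d)\in(0,2)$ and $\sigma=\sigma(d)$ satisfy
\begin{equation}\label{eq:regime}
d\sigma^p\to\infty\qquad\text{and}\qquad(\sigma\tau)^{p(2-p)}\to0 .
\end{equation}
For fixed $p$, these are the conditions $d\sigma^p\to\infty$ and $\sigma^2\log d\to0$ used in \cite{AJPU}. Under \eqref{eq:regime}, eventually $\tau^2=2\log(d\sigma^p)$, and Lemma~\ref{lem:minimax} gives
\begin{equation}\label{eq:minimax-exact}
\MM\sim(\sigma\tau)^{2-p}.
\end{equation}

For $p\in[1,2]$, the answer involves a deterministic shrinkage map. The function $\varphi(u)=(1-\|u\|_p^p)^{1/p}$ is concave on $\B_p^d$, because its graph is the upper boundary of $\B_p^{d+1}$. For $\omega\ge0$, define
\[
T_\omega(\theta)=\argmin_{u\in\B_p^d}\Big\{\tfrac12\|u-\theta\|_2^2-\omega\varphi(u)\Big\},\qquad
\Bias(\omega)=\sup_{\theta\in\B_p^d}\|T_\omega(\theta)-\theta\|_2^2,
\]
and set
\[
c_p=\sup_{0<t<1}\frac{(1-t)\,t^{p-1}}{(1-t^p)^{1/q}} .
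\]
When $p=1$, the map $T_\omega$ acts on $\B_1^d$ by soft thresholding at level $\omega$, and $c_1=1$.

\begin{theorem}[The exact risk of the MLE]\label{thm:exact}
Assume \eqref{eq:regime}.
\begin{enumerate}[label=(\roman*)]
\item If $p\le1$, then $\CR=1+\big(\frac{2-2p}{2-p}\big)^{2-p}+o(1)$.
\item If $p\ge1$ and $(p-1)\tau^2\to\beta\in[0,\infty)$, then
\[
\CR\to F(\beta):=\begin{cases}1,&\beta\le1,\\ \sqrt{e^{\beta-1}/\beta},&\beta>1.\end{cases}
\]
\item If $(p-1)\tau^2\to\infty$, then $\CR\to\infty$ and $\Risk\sim\Bias(w_0)$, where $w_0=\sigma d^{1/q}\|Z\|_{L^q}$. Moreover, $\Risk\sim c_pw_0$ if $w_0\to0$, and $\Risk\to1$ if $w_0\to\infty$.
\end{enumerate}
In particular, $\CR\to1$ if and only if $p\to1$ and $\limsup 2(p-1)\log(d\sigma^p)\le1$.
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf-exact}.

The last theorem fixes $p$ and allows any noise level. The two limits in its statement can always be arranged by passing to a subsequence.

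\begin{theorem}[When the MLE is asymptotically minimax]\label{thm:fixed}
Fix $p\in(0,\infty]$. Suppose that $\sigma d^{1/p}\to\kappa$ and $\sigma\sqrt{2\log d}\to\nu$, where $\kappa,\nu\in[0,\infty]$. Then $\CR\to1$ if and only if one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $p\ge1$ and $\kappa=0$;
\item $p=1$, $\kappa=\infty$ and $\sigma=o(\sqrt{\log d})$;
\item $1<p<2$ and $\nu\ge1$.
\end{enumerate}
Moreover, if $p\ge2$ and $\kappa=\infty$, then $\CR\to1+\E|Z|^{2q-2}/(\E|Z|^q)^{2/p}$. If $p<1$ and $\kappa=0$, then $\liminf\Risk/(\sigma^2d)>1$.
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf-fixed}. It shows that $Y$ is asymptotically minimax in case (i), and that $0$ is in case (iii). When $0<\kappa<\infty$, and when $p<1$ outside the regime \eqref{eq:regime}, we prove that $\CR$ stays away from one but do not compute its limit.

\subsection{Where the error comes from}

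For $p\in[1,2]$, the MLE is close to a deterministic function of $\theta$. The noise enters this function through a single Gaussian width,
\[
w=\sigma\,\E\sup\big\{\langle\xi,v\rangle: v\in\B_p^d\cap\sigma\B_\infty^d\big\}.
\]

\begin{proposition}\label{prop:equivalent}
Let $p\in[1,2]$ and $d^{-1/p}\le\sigma\le1$. For every $\theta\in\B_p^d$,
\[
\E\|\Pi(Y)-T_w(\theta)\|_2^2\le49\,\sigma^{2-p}.
\]
In particular, $|\sqrt\Risk-\sqrt{\Bias(w)}|\le7\sigma^{1-p/2}$.
\end{proposition}
\noindent The proof is in Section~\ref{sec:pf-equivalent}. For $\sigma\in\Sigma$, the remainder $\sigma^{2-p}$ is smaller than the minimax rate by the factor $L^{1-p/2}$. This margin is what gives access to exact constants.

\begin{proposition}\label{prop:bias}
Let $p\in[1,2]$ and $\omega>0$. Then $\frac14\le c_p\le1$, and
\[
(1-1/\omega)_+^2\le\Bias(\omega)\le1\wedge c_p\omega,\qquad
\Bias(\omega)\vee d^{1-2/p}\ge\frac{c_p\omega}{1+64\omega}.
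\]
\end{proposition}
\noindent The proof is in Section~\ref{sec:pf-bias}. The next result covers the non-convex balls, including best subset selection ($p=0$).

\begin{proposition}\label{prop:nonconvex}
Let $p=p(d)\in[0,1)$ and $a=\frac{2-2p}{2-p}$. If $d/s\to\infty$ and $s/\tau^p\to\infty$, then
\[
\Risk=\big(1+a^{2-p}+o(1)\big)\,\sigma^2s\,\tau^{2-p}.
\]
\end{proposition}
\noindent The proof is in Section~\ref{sec:pf-nonconvex}.

\subsubsection{Overview of the proofs of Propositions~\ref{prop:equivalent} and~\ref{prop:nonconvex}}

Think of the constraint as a budget shared between signal and noise. If the MLE fits a vector $u$ on the large coordinates of $\theta$, then an $\ell_p$ radius $\varphi(u)$ is left for the others. For $p\ge1$, spending this radius on noise improves the least squares criterion by about $w\varphi(u)$, which explains the map $T_w$. The fitted noise is spread so thinly that its squared Euclidean norm is of order at most $\sigma^{2-p}$.

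For $p<1$, the MLE spends its budget in lumps. It places entries of size about $a\sigma\tau$ on the largest noise coordinates. A signal whose entries lie just below $\sigma\tau$ is then missed, which costs the minimax risk. The false entries cost a further $a^{2-p}$ times that amount.

\section{Discussion}\label{sec:discussion}

\subsection{Consequences for general radii and $n$ observations}

Suppose that the ball has radius $r$ and that we have $n$ independent observations with noise level $\sigma_0$. By sufficiency and scaling, the competitive ratio equals that of our model with $\sigma=\sigma_0/(r\sqrt n)$; see \cite[Section 3]{AJPU}. All three theorems therefore carry over.

\begin{example}[A sharp threshold]
Let $r=\sigma_0=1$, let $d=\lfloor n^\gamma\rfloor$ with $\gamma>1/2$, and let $p=1+c/\log n$ with $c\ge0$. Then $\CR\to F((2\gamma-1)c)$. The MLE is asymptotically minimax precisely when $c\le1/(2\gamma-1)$.
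\end{example}

\begin{example}[Optimality far above $1+1/\log d$]
Let $p=1+(\log d)^{-1/2}$, and choose $\sigma$ so that $\log(d\sigma^p)=\frac12\sqrt{\log d}$. Then $(p-1)\log d\to\infty$, and linear estimators lose an unbounded factor. Nevertheless $\CR\to1$. Neither main theorem of \cite{AJPU} covers this sequence.
\end{example}

\subsection{Connections with prior work}

\paragraph{The MLE over $\ell_p$ balls:}
The closest work is \cite{AJPU}. We take from it the flat sparse signals used in our lower bounds, and the observation that fitting noise forces the MLE to shrink the signal. Earlier, Prasadan and Neykov \cite{PN24} proved rate-optimality for $p\in\{1,2\}$, and suboptimality at one noise level for each fixed $p\in(1,2)$.

\paragraph{Risk at a given signal:}
Chatterjee \cite{Cha14} expressed the error of least squares over any convex set through a variational problem for localized Gaussian widths. Shang \cite{Sha26} recently obtained explicit rates at a given signal for $\ell_p$ ellipsoids with $1<p<\infty$ and for $\ell_1$ balls. That work compares the MLE with a penalized estimator whose multiplier is deterministic but depends on the signal. Its upper and lower bounds match up to constants depending on $p$. Our approximation $T_w(\theta)$ is not random, and its error bound is uniform in $p$.

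\paragraph{Variance of the MLE:}
Kur, Putterman and Rakhlin \cite{KPR23} showed that the variance of least squares over a convex set is at most of the minimax order. For $\B_p^d$ with $p\in[1,2]$ and $\sigma\in\Sigma$, Proposition~\ref{prop:equivalent} improves this by the factor $L^{1-p/2}$.

\paragraph{Other ingredients:}
For fixed $p$, the exact minimax asymptotics are due to Donoho and Johnstone \cite{DJ94} and to Zhang \cite{Zha12}. Lemma~\ref{lem:width}(a) is analogous to the width estimates for $\B_p^d\cap\eps\B_2^d$ in \cite{GLMP07}. For $p<1$ we use the classical principle that separable programs have small duality gaps \cite{AE76}. The scalar $\ell_p$ proximal map is studied in detail in \cite{ZMWWL}, in the context of penalized regression.

\section{Proofs}\label{sec:proofs}

We repeatedly use the following bounds, valid for $t\ge0$:
\begin{equation}\label{eq:gauss}
\frac{e^{-t^2/2}}{1+t}\lesssim\P\{|Z|>t\}\le e^{-t^2/2},\qquad \E\big[(|Z|-t)^2\,\big|\,|Z|>t\big]\le1 .
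\end{equation}
The last one holds because the overshoot has density proportional to $e^{-tx-x^2/2}$ on $(0,\infty)$, and so is stochastically smaller than $|Z|$.

For $\lambda\ge0$, let $\psi_\lambda(y)$ be the minimizer of $x\mapsto(y-x)^2+\lambda|x|^p$ of least absolute value. It lies between $0$ and $y$, and we apply it to vectors coordinatewise. Define the excess
\[
D_\lambda(x,y)=(y-x)^2+\lambda|x|^p-\min_{z}\big\{(y-z)^2+\lambda|z|^p\big\}\ge0 .
\]
For any budget $N$ and any $y\in\mathbf R^d$,
\begin{equation}\label{eq:lagrange}
\sum_iD_\lambda(x_i,y_i)+\lambda\big(N-\|x\|_p^p\big)=\|y-x\|_2^2+\text{a term not depending on }x.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:pf-rate}

We need the size of $w$. Part (b) of the next lemma is used for Theorem~\ref{thm:exact}.

\begin{lemma}\label{lem:width}
Let $p\in[1,2]$ and $1\le s\le d$.
\begin{enumerate}[label=(\alph*)]
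\item We have $w\asymp\sigma d^{1/q}\sqrt{q\wedge L}$.
\item If $d/s\to\infty$, then $w\sim\overline w$. Here $\overline w=\sigma d^{1/q}\|Z\|_{L^q}$ when $q<\tau^2$, and $\overline w=\sigma^{2-p}\tau$ when $q\ge\tau^2$.
\end{enumerate}
\end{lemma}
\noindent Note also the identities
\begin{equation}\label{eq:identities}
\sigma^{2-p}=\sigma^2s=\sigma s^{1/q}=s^{1-2/p},\qquad \sigma d^{1/q}=\sigma^{2-p}e^{\tau^2/(2q)}\asymp\sigma^{2-p}e^{L/q}.
\end{equation}

\paragraph{Completing the proof of Theorem~\ref{thm:rate}:}
Suppose first that $1\le s\le d$. By \eqref{eq:minimax-rate}, $\Risk\ge\MM\gtrsim\sigma^{2-p}$. By Lemma~\ref{lem:width}(a) and \eqref{eq:identities}, $1\wedge w\gtrsim\sigma^{2-p}\ge d^{1-2/p}$. Propositions~\ref{prop:equivalent} and~\ref{prop:bias} now give
\[
\Risk\asymp\Bias(w)+\sigma^{2-p}\asymp1\wedge w .
\]
This is the stated rate, since $\sigma^2d=\sigma d^{1/q}(d\sigma^p)^{1/p}\ge\sigma d^{1/q}\sqrt L$.

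If $s<1$ or $s>d$, the stated minimum equals $1\wedge\sigma^2d$. The claim follows from \eqref{eq:minimax-rate} and $\MM\le\Risk\le4\wedge\sigma^2d$, where the last bound uses that $\Pi$ is nonexpansive.

Finally, for $\sigma\in\Sigma$, dividing by \eqref{eq:minimax-rate} gives
\[
\CR\asymp\min\big\{(\sigma^2L)^{-(2-p)/2},\,A\big\},\qquad A=e^{L/q}\,(1\vee L/q)^{-1/2}L^{(p-1)/2}.
\]
Here $\sigma^2L\le1$ and $\frac14(p-1)L\le\log A\le\frac32(p-1)L$. This proves the second assertion. \qed

\subsubsection{Proof of Lemma~\ref{lem:width}}

H\"older's and Jensen's inequalities give the first bound below. For the second, split $\xi$ into its clipping at level $\tau$ and a remainder, and use $\E(|Z|-\tau)_+\le s/d$:
\begin{equation}\label{eq:w-upper}
w\le\sigma d^{1/q}\|Z\|_{L^q},\qquad w\le\sigma d^{1/q}\big\||Z|\wedge\tau\big\|_{L^q}+\sigma^{2-p}.
\end{equation}
For a lower bound, let $t=\tau\wedge\sqrt q$ and $k=\lceil de^{-t^2/2}\rceil$. Then $s\le k\le d$ and $d/k\ge e^{t^2/2}/2$. Form $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates. In each block, put $\sign(\xi_i)k^{-1/p}$ at the coordinate with the largest $|\xi_i|$. The resulting vector lies in $\B_p^d\cap\sigma\B_\infty^d$, so
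\begin{equation}\label{eq:w-lower}
w\ge\sigma d^{1/q}e^{-t^2/(2q)}\,\E\max_{i\le\lfloor d/k\rfloor}|\xi_i| .
\end{equation}
The expectation is $\gtrsim\sqrt{1+t^2}\gtrsim\sqrt{q\wedge L}$. Together with $\|Z\|_{L^q}\asymp\sqrt q$, these bounds prove (a).

For (b), by passing to subsequences we may assume that $q$ converges in $[2,\infty]$.

Suppose that $q\to\infty$. Then $t\to\infty$, and the expectation in \eqref{eq:w-lower} is at least $(1-o(1))t$. Since $\|Z\|_{L^q}\sim\sqrt{q/e}$, we get $w\ge(1-o(1))\overline w$. The matching upper bound is immediate from \eqref{eq:w-upper} if $q<\tau^2$ or $q=\infty$. If $\tau^2\le q<\infty$, then $z^qe^{-z^2/2}$ increases on $[0,\tau]$, and hence
\[
\E(|Z|\wedge\tau)^q\le1+q\int_1^\tau z^{q-1}e^{-z^2/2}\,dz\le2q^2\tau^qe^{-\tau^2/2}.
\]
As $(2q^2)^{1/q}\to1$, the second bound in \eqref{eq:w-upper} is at most $(1+o(1))\sigma^{2-p}\tau$.

Suppose instead that $q\to q_0<\infty$. Let $\zeta$ be $\xi$ clipped at a fixed level $A$. Then $d^{-1/q}\|\zeta\|_q\to\||Z|\wedge A\|_{L^{q_0}}$ in probability. The vector $v=\zeta^{\langle q-1\rangle}/\|\zeta\|_q^{q-1}$ lies in $\B_p^d$, satisfies $\langle\xi,v\rangle\ge\|\zeta\|_q$, and has $\|v\|_\infty=O_{\P}(d^{-1/p})=o_{\P}(\sigma)$. Thus $\liminf w/(\sigma d^{1/q})\ge\||Z|\wedge A\|_{L^{q_0}}$. Let $A\to\infty$ and compare with the first bound in \eqref{eq:w-upper}. \qed

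\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:pf-exact}

Condition \eqref{eq:regime} implies that $\tau\to\infty$, $(\sigma\tau)^p\to0$ and $(\sigma\tau)^{2-p}\to0$.

\medskip\noindent\emph{Assertion (i).}
For $p<1$, combine Proposition~\ref{prop:nonconvex} with \eqref{eq:minimax-exact}. The case $p=1$ is contained in assertion (ii).

\medskip
Now let $p\ge1$. We have $\sigma^{2-p}\to0$. By Lemma~\ref{lem:width}(a) and \eqref{eq:identities}, we also have $w/\sigma^{2-p}\gtrsim e^{L/q}\sqrt{q\wedge L}\ge\sqrt L\to\infty$. Thus $d^{1-2/p}\le\sigma^{2-p}=o(1\wedge w)$, and Propositions~\ref{prop:equivalent} and~\ref{prop:bias} yield
\begin{equation}\label{eq:R-B}
\Risk\sim\Bias(w)\asymp1\wedge w,\qquad \Risk\sim c_pw\ \text{ if }w\to0,\qquad\Risk\to1\ \text{ if }w\to\infty.
\end{equation}

\noindent\emph{Assertion (ii).}
Here $p\to1$, $\tau^{p-1}\to1$ and $\tau^2/q\to\beta$. Also $c_p\to1$, since $(1-t)t^{p-1}\le c_p\le1$ for every $t\in(0,1)$. Lemma~\ref{lem:width}(b), the relation $\|Z\|_{L^q}\sim\sqrt{q/e}$ and \eqref{eq:identities} give
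\[
w\sim\sigma^{2-p}\tau\,F(\tau^2/q)\sim F(\beta)\,\MM .
\]
In particular $w\to0$, and \eqref{eq:R-B} proves the claim.

\medskip\noindent\emph{Assertion (iii).}
Here $\tau^2/q\to\infty$, so $w\sim w_0$ and $w/\MM\gtrsim e^{\tau^2/(2q)}\sqrt{q/\tau^2}\to\infty$. Since $\MM\to0$, it follows that $\CR\to\infty$. It remains to check that $\Bias(w_0)\sim\Bias(w)$. Along subsequences with $w\to\infty$, both tend to one. Along subsequences with $w$ bounded, inequality \eqref{eq:stability} below gives $|\sqrt{\Bias(w)}-\sqrt{\Bias(w_0)}|\le|w-w_0|^{1/2}=o(\sqrt w)$.

\medskip
The final statement follows by passing to subsequences, because $F(\beta)>1$ for $\beta>1$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sec:pf-fixed}

The cases with $\kappa<\infty$ rest on a scalar lower bound. Fix $p\in(0,\infty)$ and a random variable $\Theta$, independent of $Z$, with $\E|\Theta|^p<\infty$. Set $G(\lambda)=\E|\psi_\lambda(\Theta+Z)|^p$.

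\begin{lemma}\label{lem:dense}
The function $G$ is continuous on $[0,\infty)$ and decreases strictly to zero. Suppose that $s/d\to b\in(0,\infty]$, and that $\lambda\ge0$ satisfies one of the following:
\begin{enumerate}[label=(\alph*)]
\item $b<\infty$, $\E|\Theta|^p\le b$, $G(\lambda)\le b$ and $\lambda(b-G(\lambda))=0$;
\item $b=\infty$, $p<1$ and $\E|\Theta|^p\le G(\lambda)$.
\end{enumerate}
Then $\liminf\Risk/(\sigma^2d)\ge\E(\psi_\lambda(\Theta+Z)-\Theta)^2$.
\end{lemma}

\paragraph{Completing the proof of Theorem~\ref{thm:fixed}:}
Theorem~\ref{thm:exact} settles the case $p<2$, $\kappa=\infty$, $\nu=0$. Four cases remain. Write $x=\Pi(Y)$ and $z=(Y-x)/\sigma=\xi+(\theta-x)/\sigma$. If $1<p<\infty$ and $z\neq0$, then $z$ is an outer normal to $\B_p^d$ at $x$, so
\begin{equation}\label{eq:normal}
x=J(z),\qquad\text{where }J(z)=z^{\langle q-1\rangle}/\|z\|_q^{q-1}.
\end{equation}

\medskip\noindent\emph{Case 1: $p<2$ and $\nu>0$.}
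Here $\kappa=\infty$, $\tau\sim\sqrt{2\log d}$ and $\sigma\tau\to\nu$. Lemma~\ref{lem:minimax} gives $\MM\to Q(\nu)>0$, with $Q$ as in \eqref{eq:Q}. Note that $Q(\nu)=1$ if and only if $\nu\ge1$.

\smallskip
Let $1<p<2$. We have $\|z-\xi\|_2\le2/\sigma=O(\sqrt{\log d})$. Hence $\|z\|_\infty/\|z\|_q\to0$ in probability, uniformly in $\theta$. By \eqref{eq:normal}, $\|x\|_2^2\le\|x\|_\infty^{2-p}\to0$ in the same sense. Therefore $\Risk\to1$ and $\CR\to1/Q(\nu)$.

\smallskip
Let $p=1$. Passing to subsequences, we may assume that $\sigma$ either tends to zero or is bounded away from zero. In the first case, $\Bias=Q$ and $w\sim\sigma\tau$, so Proposition~\ref{prop:equivalent} gives $\Risk\to Q(\nu)$.

In the second case $\MM\to1$. The laws of $Y$ under $\theta$ and under $0$ have $\chi^2$ divergence at most $e^{1/\sigma^2}$ in both directions. They therefore have the same sequences of negligible events, uniformly in $\theta$. Under $0$, exchangeability gives $\E|\langle x,\theta\rangle|\le1/d$. It follows that
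\[
\Risk=\sup_{\theta}\big\{\|\theta\|_2^2+\E_\theta\|x\|_2^2\big\}+o(1).
\]
Since $\|x\|_\infty^2\le\|x\|_2^2\le\|x\|_\infty$, we have $\Risk\to1$ if and only if $\|x\|_\infty\to0$ in probability under $0$. Under that law, $x$ is a soft thresholding of $\sigma\xi$, with a positive threshold only if $\|x\|_1=1$. Writing $\xi_1^*\ge\xi_2^*\ge\cdots$ for the ordered $|\xi_i|$, we obtain for each $k\ge2$
\[
1\wedge\sigma(\xi_1^*-\xi_2^*)\le\|x\|_\infty\le1/k+\sigma(\xi_1^*-\xi_k^*).
\]
For fixed $k\ge2$, the variable $\sqrt{2\log d}\,(\xi_1^*-\xi_k^*)$ converges in law to a finite, strictly positive limit \cite{LLR83}. Thus $\CR\to1$ if and only if $\sigma=o(\sqrt{\log d})$.

\smallskip
Let $p<1$. Fix $\delta\in(0,1)$, and let $\theta$ be $1-\delta$ times the maximizer for $Q(\sigma\tau)$ described after \eqref{eq:Q}. Its support has bounded size. For $i$ in the support, the number of $j$ with $|Y_j|>|Y_i|$ tends to infinity in probability. Each such $j$ has $|x_j|\ge|x_i|$, since otherwise exchanging the two magnitudes would bring $x$ closer to $Y$. As $\|x\|_p\le1$, this forces $\langle x,\theta\rangle\to0$ in probability.

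Put $c=1\wedge(\nu/2)$. With probability tending to one, $\|Y\|_\infty\ge c$. Comparing $x$ with the best of the points $\pm ce_j$ gives
\[
2\|x\|_1\|Y\|_\infty\ge2\langle x,Y\rangle-\|x\|_2^2\ge2c\|Y\|_\infty-c^2\ge c\|Y\|_\infty .
\]
Hence $c/2\le\|x\|_1\le\|x\|_2^{1-p}$. Letting $\delta\downarrow0$, we find $\liminf\Risk\ge Q(\nu)+(c/2)^{2/(1-p)}$. Thus $\liminf\CR>1$.

\medskip\noindent\emph{Case 2: $p\ge2$ and $\kappa=\infty$.}
The ball has Euclidean radius $\rho=d^{1/2-1/p}$. The zero estimator and \eqref{eq:cube} give $\MM\sim\rho^2$. If $p=\infty$, then $\E\|x-\sign(\xi)\|_2^2=o(d)$ uniformly in $\theta$, so $\CR\to2$.

Let $p<\infty$, so that $1<q\le2$. We have $\|z-\xi\|_2\le2\rho/\sigma=o(\sqrt d)$. By Jensen's inequality,
\[
\|z-\xi\|_q=o(d^{1/q}),\qquad
\|z^{\langle q-1\rangle}-\xi^{\langle q-1\rangle}\|_2^2\le4\sum_i|z_i-\xi_i|^{2q-2}=o(d).
\]
Both $x$ and $J(\xi)$ have Euclidean norm at most $\rho$. So \eqref{eq:normal}, the law of large numbers and bounded convergence give, uniformly in $\theta$,
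\[
\E\|x-J(\xi)\|_2^2=o(\rho^2),\qquad \rho^{-2}\,\E\|J(\xi)\|_2^2\to\frac{\E|Z|^{2q-2}}{(\E|Z|^q)^{2/p}} .
\]
Since $\E J(\xi)=0$, the risk at $\theta$ is $\|\theta\|_2^2+\E\|J(\xi)\|_2^2+o(\rho^2)$. Maximizing over $\theta$ gives the stated limit.

\medskip\noindent\emph{Case 3: $0<\kappa<\infty$.}
Pass to a subsequence and take $\Theta$ as in Lemma~\ref{lem:bayes}. The posterior mean $\eta(y)=\E[\Theta\mid\Theta+Z=y]$ is real analytic. Up to null sets, it is the only rule whose Bayes risk equals $\mmse(\Theta)$.

For $p<\infty$, put $b=\kappa^{-p}$. Take $\lambda=0$ if $G(0)\le b$, and otherwise solve $G(\lambda)=b$. By Lemma~\ref{lem:dense}(a), it suffices to rule out that $\psi_\lambda=\eta$ almost everywhere.
\begin{itemize}
\item If $\lambda=0$, then $\psi_\lambda$ has risk $1>\mmse(\Theta)$.
\item If $\lambda>0$ and $p\le1$, then $\psi_\lambda(y)$ vanishes for small $|y|$ but not for large $|y|$. No analytic function does so.
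\item If $\lambda>0$ and $p>1$, then $\psi_\lambda=\eta$ would force $\Theta$, and hence all its posteriors, to be nondegenerate. Strict Jensen would give $b=\E|\eta(\Theta+Z)|^p<\E|\Theta|^p\le b$.
\end{itemize}
For $p=\infty$, the MLE clips each coordinate. By continuity, $\liminf\Risk/(\sigma^2d)$ is at least the Bayes risk of clipping at $1/\kappa$, and that rule is not analytic. The argument applies within any subsequence, so $\liminf\CR>1$ for every $p$.

\medskip\noindent\emph{Case 4: $\kappa=0$.}
The estimator $Y$ and \eqref{eq:cube} give $\MM\sim\sigma^2d$. For $p\ge1$, nonexpansiveness gives $\Risk\le\sigma^2d$, so $\CR\to1$.

Let $p<1$, and define
\[
V(t)=\E|t+Z|^p-|t|^p,\qquad U(t)=p\,\E\big[Z(t+Z)^{\langle p-1\rangle}\big]=\E\big[(Z^2-1)|t+Z|^p\big].
\]
The last equality is Gaussian integration by parts. We have $V(0)=\E|Z|^p$ and $U(0)=pV(0)$. Put $\gamma_A=p(1-p)A^{p-2}$. As $A\to\infty$, Taylor expansion on $\{|Z|\le A/2\}$ gives $V(A)\sim-\gamma_A/2$ and $U(A)\sim-\gamma_A$. Let $\Theta$ take the values $0$ and $A$ with odds $\gamma_A:V(0)$. Then
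\[
\frac{\E V(\Theta)}{\gamma_A\P\{\Theta=A\}}\to\frac12,\qquad
\frac{\E U(\Theta)}{\gamma_A\P\{\Theta=A\}}\to p-1\qquad(A\to\infty).
\]
Fix $A$ so large that $\E V(\Theta)>0>\E U(\Theta)$. The first inequality says that $G(0)>\E|\Theta|^p$. Hence Lemma~\ref{lem:dense}(b) applies for all small $\lambda>0$.

Let $g_\lambda(y)=y-\psi_\lambda(y)$. For $y\neq0$, comparing $\psi_\lambda(y)$ with the candidate $y$ gives
\begin{equation}\label{eq:residual}
g_\lambda(y)^2\le\lambda\big(|y|^p-|\psi_\lambda(y)|^p\big)\le\lambda\min\big\{|y|^{p-1}|g_\lambda(y)|,\ |g_\lambda(y)|^p\big\}.
\end{equation}
Thus $|g_\lambda(y)|\le\lambda|y|^{p-1}$, and stationarity gives $g_\lambda(y)/\lambda\to\frac p2y^{\langle p-1\rangle}$ as $\lambda\downarrow0$. By dominated convergence,
\[
\E(\psi_\lambda(\Theta+Z)-\Theta)^2\ge1-2\,\E[Zg_\lambda(\Theta+Z)]=1-\lambda\,\E U(\Theta)+o(\lambda).
\]
This exceeds one for small $\lambda>0$. Therefore $\liminf\Risk/(\sigma^2d)>1$. \qed

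\subsubsection{Proof of Lemma~\ref{lem:dense}}

Fix $\lambda$. Every minimizer in the definition of $\psi_\lambda(y)$ is a subgradient at $y$ of the convex function $y\mapsto\max_x\{xy-x^2/2-\lambda|x|^p/2\}$. So the minimizer is unique for almost every $y$, and at such $y$ the map $\lambda'\mapsto\psi_{\lambda'}(y)$ is continuous at $\lambda$. Next, $|\psi_\lambda(y)|$ is nonincreasing in $\lambda$ and tends to zero. It decreases strictly while it is positive, because then $2(|y|-|\psi_\lambda(y)|)=\lambda p|\psi_\lambda(y)|^{p-1}$. It is positive whenever $2|y|>1+\lambda$. The claims about $G$ follow by dominated convergence.

Rescale so that the noise level is one and the constraint is $\|x\|_p^p\le s$.

In case (a), put $b'=b$. Choose feasible signals $\theta$ whose empirical distributions converge to the law of $\Theta$, together with their $p$th moments. A typical i.i.d.\ sample, multiplied by a factor tending to one, has these properties.

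In case (b), put $b'=G(\lambda)$. Choose the first $d-1$ coordinates in the same way, with $\sum_{i<d}|\theta_i|^p\le b'd$, and set $\theta_d=(s-b'd)^{1/p}$. By \eqref{eq:residual}, the function $g_{\lambda'}$ is bounded for each $\lambda'$. Since $p<1$, this gives $|\psi_{\lambda'}(Y_d)|^p=\theta_d^p+O_{\P}(1)$.

In both cases, the weak law of large numbers and uniform integrability give, for every $\lambda'\ge0$,
\begin{equation}\label{eq:slack}
d^{-1}\big(s-\|\psi_{\lambda'}(Y)\|_p^p\big)\to b'-G(\lambda')\quad\text{in probability.}
\end{equation}
Take $\lambda'>\lambda$. The limit is positive, so $\psi_{\lambda'}(Y)$ is feasible with probability tending to one. By the definition of $\psi_{\lambda'}$,
\[
D_\lambda(\psi_{\lambda'}(y),y)\le(\lambda'-\lambda)\big(|\psi_\lambda(y)|^p-|\psi_{\lambda'}(y)|^p\big).
\]
Comparing the MLE $x$ with $\psi_{\lambda'}(Y)$ in \eqref{eq:lagrange}, and using \eqref{eq:slack}, we obtain
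\[
\frac1d\sum_iD_\lambda(x_i,Y_i)\le(\lambda'-\lambda)\big(G(\lambda)-G(\lambda')\big)+\lambda\big(b'-G(\lambda')\big)+o_{\P}(1).
\]
Letting $\lambda'\downarrow\lambda$ shows that the left side tends to zero in probability.

Let $I$ be an independent uniform index. The triples $(\theta_I,Y_I,x_I)$ are tight, since $|x_I|\le|Y_I|$. As $D_\lambda$ is continuous, every weak limit $(\Theta,\Theta+Z,X)$ satisfies $D_\lambda(X,\Theta+Z)=0$. Hence $X=\psi_\lambda(\Theta+Z)$ almost surely. Fatou's lemma, applied to $(x_I-\theta_I)^2$, finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:equivalent}}\label{sec:pf-equivalent}

We first record some properties of $T_\omega$. It is the proximal map of a convex function, so it is nonexpansive, and $u=T_\omega(\theta)$ satisfies
\begin{equation}\label{eq:VI}
\langle\theta-u,z-u\rangle+\omega\big(\varphi(z)-\varphi(u)\big)\le0\qquad\text{for all }z\in\B_p^d .
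\end{equation}
Adding two instances of \eqref{eq:VI} and using $0\le\varphi\le1$ gives
\begin{equation}\label{eq:stability}
\|T_\omega(\theta)-T_{\omega'}(\theta)\|_2^2\le|\omega-\omega'| .
\end{equation}
Also, each $u_i$ lies between $0$ and $\theta_i$, since projecting it onto that interval cannot increase either term of the objective.

Put $\eps=\sigma^{1-p/2}=\sigma\sqrt s$ and $K=\B_p^d\cap\sigma\B_\infty^d$. Every vector in $K$ has Euclidean norm at most $\eps$. The plan is to move $Y$ by $O(\eps)$ to a point whose projection is known exactly.

\paragraph{Step 1: Separating signal from noise.}
Let $S=\{i:|\theta_i|>\sigma\}$. Then $|S|\le s$ and $\theta_{S^c}\in K$. Let $m=\lceil s\rceil$, and let $\zeta$ be the vector $\xi_{S^c}\in\mathbf R^d$ clipped at its $m$th largest absolute entry.

If $|S^c|<m$, then $\zeta=0$ and $\E\|\xi_{S^c}-\zeta\|_2^2\le m-1$. Otherwise, condition on the clipping level $t$. The $m-1$ larger magnitudes are then, up to order, independent copies of $|Z|$ conditioned to exceed $t$. So \eqref{eq:gauss} gives the same bound. In either case,
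\begin{equation}\label{eq:clip}
\sigma^2\,\E\|\xi-\zeta\|_2^2\le\sigma^2(|S|+m-1)\le2\eps^2 .
\end{equation}

There is a vector $v\in K$, supported on $S^c$, with $\langle\zeta,v\rangle=\|\zeta\|_q$. If $\zeta=0$, take $v=0$. Otherwise take $v=\zeta^{\langle q-1\rangle}/\|\zeta\|_q^{q-1}$ when $p>1$, and put $\sign(\zeta_i)/m$ on the $m$ largest coordinates when $p=1$. This vector has unit $\ell_p$ norm and attains its largest magnitude $m$ times. Hence $\|v\|_\infty\le m^{-1/p}\le\sigma$.

\paragraph{Step 2: An exact projection.}
Define
\[
W=\sigma\|\zeta\|_q,\qquad u=T_W(\theta_S),\qquad x=u+\varphi(u)v,\qquad y=\theta_S+\sigma\zeta+\varphi(u)v .
\]
The vectors $u$ and $v$ have disjoint supports, so $x\in\B_p^d$. Every $z\in\B_p^d$ has $\|z_{S^c}\|_p\le\varphi(z_S)$. By H\"older's inequality and \eqref{eq:VI},
\begin{align*}
\langle y-x,z-x\rangle&=\langle\theta_S-u,z_S-u\rangle+\sigma\langle\zeta,z_{S^c}\rangle-W\varphi(u)\\
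&\le\langle\theta_S-u,z_S-u\rangle+W\big(\varphi(z_S)-\varphi(u)\big)\le0 .
\end{align*}
Therefore $\Pi(y)=x$.

\paragraph{Step 3: Removing the randomness.}
The support function $h$ of $K$ is $\eps$-Lipschitz. We have $w=\sigma\E h(\xi)$ by definition, and $W=\sigma h(\zeta)$ by Step 1. Using \eqref{eq:clip}, the Gaussian Poincar\'e inequality and $\sigma\le\eps$, we get
\[
\E|W-w|\le\sigma\eps\,\E\|\xi-\zeta\|_2+\sigma\eps\le(\sqrt2+1)\eps^2 .
\]
Since $\Pi$ and $T_w$ are nonexpansive, \eqref{eq:stability} yields
\begin{align*}
\|\Pi(Y)-T_w(\theta)\|_2&\le\|Y-y\|_2+\|x-u\|_2+\|T_W(\theta_S)-T_w(\theta_S)\|_2+\|\theta_{S^c}\|_2\\
&\le\big(\sigma\|\xi-\zeta\|_2+2\eps\big)+\eps+|W-w|^{1/2}+\eps .
\end{align*}
The right side has $L^2$ norm at most $\big(4+\sqrt2+(1+\sqrt2)^{1/2}\big)\eps<7\eps$. The second assertion follows from the triangle inequality in $L^2$. \qed

\subsection{Proof of Proposition~\ref{prop:bias}}\label{sec:pf-bias}

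Let $f(t)=t^{p-1}(1-t^p)^{-1/q}$ on $(0,1)$, so that $f\equiv1$ for $p=1$. This function is nondecreasing, and
\begin{equation}\label{eq:f}
f(t)\ge t,\qquad(1-t)f(t)\le(1-t)^{1/p}\le(1-t)^{1/2}.
\end{equation}
In particular, $\frac14\le c_p\le1$.

\paragraph{Upper bound:}
Let $u=T_\omega(\theta)$. Each $u_i$ lies between $0$ and $\theta_i$, so $\|\theta-u\|_2\le1$. For $p=1$, we have $\|\theta-u\|_2^2=\sum_i\theta_i^2\wedge\omega^2\le\omega$.

For $p>1$, the norm $t=\|u\|_p$ is less than one, because $\varphi$ has infinite radial slope at the boundary. Stationarity gives
\begin{equation}\label{eq:stationary}
\theta-u=\omega(1-t^p)^{-1/q}u^{\langle p-1\rangle}.
\end{equation}
Taking the inner product with $\theta-u$ and applying H\"older's inequality, we obtain
\[
\|\theta-u\|_2^2\le\omega(1-t^p)^{-1/q}(t^{p-1}-t^p)\le c_p\omega .
\]

\paragraph{Lower bounds:}
Let $\theta=k^{-1/p}(\mathbf 1_k,0_{d-k})$ and $\rho=\|\theta\|_2^2=k^{1-2/p}$. By symmetry, $T_\omega(\theta)=t\theta$ for some $t\in[0,1)$. By \eqref{eq:stationary}, or by soft thresholding if $p=1$, either $t=0$ or
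\[
\rho(1-t)=\omega f(t).
\]
For $k=1$, this and \eqref{eq:f} give $t\le1/\omega$. Hence $\Bias(\omega)\ge(1-1/\omega)_+^2$.

Next fix $t_0\in(0,1)$, and put $c=(1-t_0)f(t_0)$ and $\rho_0=\omega c/(1-t_0)^2$. Since $f(t)/(1-t)$ is strictly increasing, $\rho\le\rho_0$ implies $t\le t_0$. If $\rho_0\ge d^{1-2/p}$, take the smallest $k\le d$ with $\rho\le\rho_0$. Then $1/\rho\le1+1/\rho_0$. This is trivial for $k=1$, and otherwise follows from the subadditivity of $k\mapsto k^{2/p-1}$. Therefore
\[
\Bias(\omega)\ge(1-t_0)^2\frac{\rho_0}{1+\rho_0}=\frac{c\,\omega}{1+\rho_0}.
\]
If instead $\rho_0<d^{1-2/p}$, the last expression is at most $d^{1-2/p}$. Finally, \eqref{eq:f} gives $\rho_0\le\omega/c^3$. Letting $c$ approach $c_p\ge\frac14$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:nonconvex}}\label{sec:pf-nonconvex}

Divide all vectors by $\sigma\tau$. The observation becomes $y=\theta+\xi/\tau$, and the constraint becomes $\|x\|_p^p\le N$, where $N=s/\tau^p\to\infty$. We must show that the worst-case risk is $(1+a^{2-p}+o(1))N$.

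We use the multiplier $\mu=a^{1-p}(2-a)$ and write $D=D_\mu$. The next lemma shows that near-minimizers of the scalar problem behave like minimizers, uniformly in $p$.

\begin{lemma}\label{lem:scalar}
For $p\in[0,1)$ we have $1\le\mu\le2$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $|y|\le1$, then $D(0,y)=0$ and $D(x,y)\ge\big(|x|-a^{1-p/2}|x|^{p/2}\big)^2+2(|x|-xy)$.
\item For $t>0$, we have $D(t,1)=D(-t,-1)\le(t-a)^2$.
\item For all real $x,y$, we have $|x-y|\le1+\sqrt{D(x,y)}$.
\end{enumerate}
\end{lemma}

\paragraph{Step 1: An idealized observation.}
Fix a feasible $\theta$ and let $m=\lceil\tau N\rceil$. For large $d$ we have $m\le2\tau s$ and $d=se^{\tau^2/2}\ge2m$. Let $S$ index the $m$ largest $|\theta_i|$, and let $H\subset S^c$ index the $m$ largest $|\xi_i|$ outside $S$. Define
\[
y'_i=\begin{cases}\theta_i,&i\in S,\\ \sign(\xi_i),&i\in H,\\ \sign(\xi_i)\,(1\wedge|\xi_i|/\tau),&\text{otherwise.}\end{cases}
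\]
Outside $S$ we have $|\theta_i|^p\le1/\tau$, so $\|\theta_{S^c}\|_2^2\le N/\tau$. Moreover,
\[
\E\|y-y'\|_2^2\lesssim\|\theta_{S^c}\|_2^2+\frac m{\tau^2}+\frac d{\tau^2}\E(|Z|-\tau)_+^2+m\,\E\Big(1-\min_{i\in H}\frac{|\xi_i|}\tau\Big)_+^2 .
\]
By \eqref{eq:gauss}, the third term is at most $s/\tau^2\le N/\tau$. The number of $i\notin S$ with $|\xi_i|>\tau-1$ is binomial with mean $\gtrsim se^\tau/\tau$. By Chebyshev's inequality, it is at least $m$ except with probability $O(\tau^{-2})$. So the last term is $O(m/\tau^2)$. Uniformly in $\theta$, we conclude that
\begin{equation}\label{eq:ideal}
\E\|y-y'\|_2^2\lesssim N/\tau .
\end{equation}

\paragraph{Step 2: A nearly optimal point.}
For feasible $x$, let
\[
\Gamma(x)=\sum_iD(x_i,y_i')+\mu\big(N-\|x\|_p^p\big)\ge0 .
\]
We construct a point $x'$ with small $\Gamma(x')$. On $S$, put $x_i'=\psi_\mu(\theta_i)$. Then $|x'_i|\le|\theta_i|$, and Lemma~\ref{lem:scalar}(a),(c) give $(x_i'-\theta_i)^2\le|\theta_i|^p$. Let
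\[
a'=a\vee\tau^{-1},\qquad j=\big\lfloor(N-\|x'_S\|_p^p)/(a')^p\big\rfloor\le\tau N\le m .
\]
Put $x_i'=a'y_i'$ on $j$ coordinates of $H$, and $x_i'=0$ on the rest of $S^c$. By construction and Lemma~\ref{lem:scalar}(a),(b),
\[
N-1\le\|x'\|_p^p\le N,\qquad\|x'-\theta_S\|_2^2\le2N,\qquad\Gamma(x')\le j(a'-a)^2+\mu\le N/\tau+2 .
\]
From now on, $x$ is the MLE and $\Gamma=\Gamma(x)$. Since $\|y-x\|_2\le\|y-x'\|_2$, identity \eqref{eq:lagrange} gives
\begin{equation}\label{eq:gamma}
\Gamma\le\Gamma(x')+2\langle y-y',x-x'\rangle\le\frac N\tau+2+2\|y-y'\|_2\big(\|x-\theta_S\|_2+\sqrt{2N}\big).
\end{equation}

\paragraph{Step 3: The upper bound.}
Write $D_i=D(x_i,y_i')$. We claim that for every $i$,
\[
|x_i-(\theta_S)_i|\le\big(|\theta_i|^p+a^{2-p}|x_i|^p\big)^{1/2}+2\sqrt{D_i}.
\]
If $i\in S$ and $|\theta_i|>1$, this follows from Lemma~\ref{lem:scalar}(c). Otherwise $|y_i'|\le1$, and part (a) gives $|x_i|\le a^{1-p/2}|x_i|^{p/2}+\sqrt{D_i}$. This settles the case $i\notin S$. If $i\in S$ and $|\theta_i|\le1$, part (a) also gives $-2x_i\theta_i\le D_i$. Then $(x_i-\theta_i)^2\le|\theta_i|^p+x_i^2+D_i$, and the claim follows again.

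By Minkowski's inequality and the feasibility of $\theta$ and $x$,
\begin{equation}\label{eq:nonconvex-upper}
\|x-\theta_S\|_2\le\sqrt{(1+a^{2-p})N}+2\sqrt\Gamma .
\end{equation}
Substituting into \eqref{eq:gamma} and rearranging gives
\[
\Gamma\lesssim N/\tau+1+\sqrt N\,\|y-y'\|_2+\|y-y'\|_2^2 .
\]
By \eqref{eq:ideal}, $\E\Gamma=o(N)$ uniformly in $\theta$. The upper bound now follows from \eqref{eq:nonconvex-upper} and $\|\theta_{S^c}\|_2^2=o(N)$.

\paragraph{Step 4: The lower bound.}
Fix $\delta\in(0,1)$. Let $\theta$ have $\lfloor N\rfloor$ entries equal to $1-\delta$ and all others zero. Then $\|y'\|_\infty\le1$. Lemma~\ref{lem:scalar}(a) and the bound $N-\|x\|_p^p\le\Gamma$ give
\[
\|x\|_2\ge\big(a^{2-p}\|x\|_p^p\big)^{1/2}-\sqrt\Gamma\ge(a^{2-p}N)^{1/2}-2\sqrt\Gamma .
\]
On the support of $\theta$, the same lemma gives $D_i\ge2\delta|x_i|$, so $2\langle x,\theta\rangle\le\Gamma/\delta$. Since $\E\Gamma=o(N)$,
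\[
\E\|x-\theta\|_2^2\ge\big((1-\delta)^2+a^{2-p}-o(1)\big)N .
\]
Letting $\delta\downarrow0$ completes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:scalar}}

Let $g(t)=t^2-2t+\mu t^p$ for $t>0$, and $g(0)=0$. Direct calculation gives $g(a)=g'(a)=0$ and $g''\le2$. Hence $g(t)\le(t-a)^2$ for $t>0$. With $z=t/a$, we also have
\[
g(t)-\big(t-a^{1-p/2}t^{p/2}\big)^2=2a\big[(1-a)z^p+az^{1+p/2}-z\big]\ge0 .
\]
The inequality is the weighted AM--GM inequality, since $(1-a)p+a(1+p/2)=1$. In particular $\mu-1=g(1)\ge0$, while $\mu\le2$ because $a\le1$.

For $|y|\le1$, the scalar objective at $x$ exceeds its value at $0$ by $g(|x|)+2(|x|-xy)\ge0$. This quantity therefore equals $D(x,y)$, which proves (a) and (b).

For (c), we may assume $r=|x-y|>1$. Move $x$ toward $y$ by the amount $t=a+r-1$. By subadditivity, $|x|^p$ grows by at most $t^p$. Hence
\[
D(x,y)\ge2rt-t^2-\mu t^p=2t(r-1)-g(t)\ge2(r-1)^2-(r-1)^2=(r-1)^2 ,
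\]
as required. \qed

\appendix

\section{Background on the minimax risk}\label{sec:background}

For fixed $p$, the facts in this appendix are known \cite{DJ94,Zha12,Joh19}. We include the short arguments, in part because Theorem~\ref{thm:exact} lets $p$ vary with $d$.

\subsection{The sparse regime}

For $p\in(0,2]$ and $t^{-p}\le d$, let
\begin{equation}\label{eq:Q}
Q(t):=\sup_{\theta\in\B_p^d}\sum_i\theta_i^2\wedge t^2=t^2\Big(\lfloor t^{-p}\rfloor+\big(t^{-p}-\lfloor t^{-p}\rfloor\big)^{2/p}\Big).
\end{equation}
To see the equality, restrict to $|\theta_i|\le t$ and use convexity in the variables $|\theta_i|^p$. A maximizer has $\lfloor t^{-p}\rfloor$ entries equal to $t$ and at most one smaller positive entry. The function $Q$ is continuous, satisfies $Q(t)\le t^{2-p}$, and equals one for $t\ge1$. We set $Q(\infty)=1$.

\begin{lemma}\label{lem:minimax}
If $p=p(d)\in(0,2]$ and $d/(s\vee1)\to\infty$, then $\MM\sim Q(\sigma\tau)$.
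\end{lemma}

\begin{proof}
If $s<1$, then eventually $Q(\sigma\tau)=1$, and the zero estimator gives the upper bound. Let $s\ge1$. Soft thresholding at $\tau$ estimates the mean of $\mathsf N(t,1)$ with risk at most $\E(|Z|-\tau)_+^2+t^2\wedge(1+\tau^2)$ \cite[Chapter 8]{Joh19}. The first term is $o(e^{-\tau^2/2})$. Therefore
\[
\MM\le o(\sigma^2s)+(1+\tau^{-2})Q(\sigma\tau).
\]
Since $Q(\sigma\tau)\ge Q(\sigma)\ge\sigma^2s/2$, the upper bound follows.

For the lower bound, let $h_1,\dots,h_k\le\sigma\tau$ be the nonzero entries of the maximizer for $Q(\sigma\tau)$. Then $k\le2(s\vee1)$, so we can form $k$ disjoint blocks of at least $e^{\tau^2/2}/4$ coordinates. Fix $\delta\in(0,1)$. Independently in each block $j$, place one spike of height $(1-\delta)h_j$ at a uniform location.

Within a block, the posterior probability of location $i$ increases with $Y_i$. With probability tending to one, the observation at the spike is below $(1-\delta/2)\sigma\tau$. By \eqref{eq:gauss}, the number of observations in the block above that level tends to infinity in probability. Hence the posterior mass $\pi_j$ of the true location tends to zero in probability, uniformly in $j$. The Bayes risk is at least
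\[
\sum_j(1-\delta)^2h_j^2\,\E(1-\pi_j)^2\sim(1-\delta)^2Q(\sigma\tau).
\]
Let $\delta\downarrow0$.
\end{proof}

\subsection{The remaining regimes}

The ball $\B_p^d$ contains the cube $[-d^{-1/p},d^{-1/p}]^d$, whose minimax risk is $d$ times that of one coordinate. The minimax risk for a scalar mean in $[-t,t]$ is asymptotic to $t^2\wedge\sigma^2$ as $t/\sigma$ tends to $0$ or $\infty$ \cite{DLM90}. Thus
\begin{equation}\label{eq:cube}
\MM\ge(1-o(1))\big(d^{1-2/p}\wedge\sigma^2d\big)\qquad\text{if }\sigma d^{1/p}\to0\text{ or }\sigma d^{1/p}\to\infty .
\end{equation}

Let $\mmse(\Theta)$ be the Bayes risk for estimating $\Theta$ from $\Theta+Z$. By Brown's identity, $1-\mmse(\Theta)$ is the Fisher information of the law of $\Theta+Z$. Fisher information is positive and weakly lower semicontinuous \cite[Chapter 4]{Joh19}. So $\mmse$ is less than one and weakly upper semicontinuous.

\begin{lemma}\label{lem:bayes}
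Fix $p\in(0,\infty]$ and suppose that $\sigma d^{1/p}\to\kappa\in(0,\infty)$. Along some subsequence, $\limsup\MM/(\sigma^2d)\le\mmse(\Theta)$ for a random variable $\Theta$ with $\|\Theta\|_{L^p}\le1/\kappa$.
\end{lemma}

\begin{proof}
By the minimax theorem, the compact set $\B_p^d$ carries a least favorable prior. Let $\Theta_d$ be a uniformly chosen coordinate of $\theta/\sigma$ under this prior. Then $\|\Theta_d\|_{L^p}\le1/(\sigma d^{1/p})$. Applying the scalar Bayes rule for $\Theta_d$ to every coordinate gives $\MM\le\sigma^2d\,\mmse(\Theta_d)$. The variables $\Theta_d$ are tight. Take $\Theta$ to be a subsequential weak limit, and use Fatou's lemma and upper semicontinuity.
\end{proof}

\end{document}
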